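# Minimax Theorems without Compactness under Two-Point Conditions on Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stefanescu proved the minimax equality for payoffs that have closed compact sublevel sets and are weakly concavelike and weakly affine-connected on the finite intersections of these sets. We remove the topology from this theorem. A two-point consequence of his conditions is required on arbitrary intersections, where it is automatic in the compact case. Compactness is replaced by a necessary condition on ladders, which are sequences of strategies ordered as in the larger number game. If the two-point condition also holds on intersections involving different levels, a one-sided double limit condition suffices. For payoffs with ladders of bounded length that satisfy an approximate two-point inequality on all intersections of sublevel sets, we bound the duality gap independently of the size of the strategy sets.

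## 1. INTRODUCTION

Let $X,Y$ be nonempty sets and $f:X\times Y\to\mathbf R$. We study the equality

$$v_*:=\sup_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\sup_{x\in X}f(x,y)=:v^*.\tag{1}$$

Fan [2] and König [8] proved (1) without linear structure on $X$ and $Y$. Stefanescu [12, Theorem 3.1] weakened their convexity assumptions to two conditions on pairs of points of $X$, imposed on finite intersections of sublevel sets. He kept lower semicontinuity and required these sets to be compact.

His proof belongs to the level set method, developed also by Terkelsen [16], Kindler [7], Simons [11], and Greco and Horvath [3]. This method reduces finitely many strategies to one. A compactness hypothesis is the usual source of the finite set from which it starts.

Another line of work averages the strategies. Stefanescu [13, 14] and Ruiz Galán [10] developed the notion now called infsup-convexity, which leads to characterizations of (1) in the compact case. For bounded convexlike, supinf-concave payoffs, Bachir [1] showed that (1) is equivalent to a Simons-type inequality along all nets in $Y$. For mixed extensions of games, compactness can be replaced by the double limit condition of Grothendieck [4]; see Young [17]. Holzman [6], extending [5], proved that all subgames of a win-lose game have a value in mixed strategies exactly when none of them is the larger number game. These noncompact results depend on averaging in $Y$, which the two conditions of [12] do not provide (Example 2).

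Our main result, Theorem 3.1, dispenses with both compactness and averaging. It characterizes (1) by a two-point condition on arbitrary intersections of sublevel sets, together with a condition on ladders. It strictly contains [12, Theorem 3.1], and it gives noncompact versions of that theorem and of Terkelsen's. Theorem 3.3 is a quantitative counterpart.

The induction on finite subsets of $X$ comes from the level set method, and the alternating construction of a ladder is standard in double limit arguments. The new step concerns the case in which this construction stops at a finite subset of $Y$. We restart it inside an intersection of sublevel sets determined by that subset, and we extract a ladder from infinitely many failed attempts.

## 2. LEVEL SETS, LADDERS AND RELATED PROPERTIES

Write $\mathbf N=\{1,2,\dots\}$. For $A\subseteq X$, $Z\subseteq Y$ and $\alpha\in\mathbf R$, put

$$Y_\alpha(A)=\{y\in Y\mid f(x,y)\le\alpha\text{ for all }x\in A\},\qquad v(Z)=\sup_{x\in X}\inf_{y\in Z}f(x,y).$$

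Thus $Y_\alpha(\emptyset)=Y$, $v(\emptyset)=+\infty$, and $v$ decreases as $Z$ grows. We write $Y_\alpha(x)$ for $Y_\alpha(\{x\})$.

**Definition 1.** A *section* is a set $\{y\in Y\mid f(x,y)\le r(x)\text{ for all }x\in A\}$, where $A\subseteq X$ and $r:A\to\mathbf R$ are arbitrary. It is an *$\alpha$-section* if $r$ can be chosen with $r\ge\alpha$.

The next two notions are those of [12].

**Definition 2.** Let $\emptyset\ne Z\subseteq Y$. The payoff is *weakly concavelike on $Z$* if

$$v(Z)\ge\inf_{y\in Z}\,[tf(x_1,y)+(1-t)f(x_2,y)]\tag{2}$$

for all $x_1,x_2\in X$ and $t\in[0,1]$. It is *weakly $\alpha$-affine-connected on $Z$* if, whenever

$$\inf_{y\in Z}\max\{f(x_1,y),f(x_2,y)\}>\alpha\tag{3}$$

and $t\in[0,1]$, the set $W_t=\{y\in Z\mid tf(x_1,y)+(1-t)f(x_2,y)<\alpha\}$ meets at most one of $Y_\alpha(x_1)$ and $Y_\alpha(x_2)$.

*Remark 1.* In [12], (2) is required only for dyadic $t$. This makes no difference when each $f(x,\cdot)$ is lower semicontinuous and has a compact sublevel set. These functions are then bounded below, so the right side of (2) is finite and concave in $t$, hence continuous on $(0,1)$.

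**Definition 3.** A set $Z\subseteq Y$ is *$\alpha$-reducible* if $v(Z)\ge\alpha$ whenever (3) holds for some $x_1,x_2\in X$.

The empty set is $\alpha$-reducible. The following proposition uses the argument of [12, Theorem 4.1], which needs no topology on $Y$; see also [15].

**Proposition 2.1.** *If $f$ is weakly concavelike and weakly $\alpha$-affine-connected on $Z$, then $Z$ is $\alpha$-reducible.*

*Proof.* Assume (3). The sets $T_i=\{t\mid W_t\cap Y_\alpha(x_i)\neq\emptyset\}$, $i=1,2$, are disjoint and open in $[0,1]$. If no $W_t$ were empty, they would cover $[0,1]$, with $1\in T_1$ and $0\in T_2$. This is impossible. Hence some $W_t$ is empty, and (2) gives $v(Z)\ge\alpha$. ∎

**Proposition 2.2.** *Let $Y$ be a topological space, let each $f(x,\cdot)$ be lower semicontinuous, and let each $Y_\alpha(x)$ be compact. If $Y_\alpha(A)$ is $\alpha$-reducible for every finite $A\subseteq X$, then it is so for every $A\subseteq X$.*

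*Proof.* Let $A$ be infinite and let (3) hold for $Z=Y_\alpha(A)$. Then $Z$ misses the closed set $Y_{\alpha'}(\{x_1,x_2\})$ for some $\alpha'>\alpha$. By compactness, so does $Y_\alpha(A')$ for some finite $A'\subseteq A$. Thus (3) holds on $Y_\alpha(A')$, and $v(Z)\ge v(Y_\alpha(A'))\ge\alpha$. ∎

Terkelsen's halving argument [16] gives another source of reducibility.

**Proposition 2.3.** *Let $Y$ be a topological space, and let each $f(x,\cdot)$ be lower semicontinuous and bounded below. Assume that all nonempty sections are connected, and that for all $x_1,x_2\in X$ there is $x_0\in X$ with $2f(x_0,\cdot)\ge f(x_1,\cdot)+f(x_2,\cdot)$. Then every section is $\alpha$-reducible for every $\alpha$.*

*Proof.* Let $Z$ be a nonempty section satisfying (3). Put $N(x)=Z\cap Y_\alpha(x)$ and $d(x)=\max\{0,\alpha-\inf_Zf(x,\cdot)\}$. The section $N(x_0)$ lies in the union of the disjoint, relatively closed sets $N(x_1)$ and $N(x_2)$. Hence it lies in one of them, say $N(x_1)$. Then $N(x_0)\cap N(x_2)=\emptyset$, so $f(x_2,\cdot)>\alpha$ on $N(x_0)$, and $d(x_0)\le d(x_1)/2$.

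Replace $x_1$ by $x_0$ and repeat. One of the two positions is replaced infinitely often, so $\inf_Xd=0$. This means that $v(Z)\ge\alpha$. ∎

We turn to the substitute for compactness. The word "ladder" is borrowed from stability theory in model theory.

**Definition 4.** A sequence $(x_n,y_n)_{n\in\mathbf N}$ in $X\times Y$ is a *ladder* if $f(x_k,y_n)<f(x_m,y_n)$ whenever $k<n\le m$. It is a *uniform ladder* if there are $a<b$ such that

$$f(x_m,y_n)\le a\quad(m<n),\qquad f(x_m,y_n)\ge b\quad(m\ge n).$$

**Definition 5.** Let $\Phi$ assign an at most countable subset of $X$ to each point of $Y$. It *catches* a ladder $(x_n,y_n)$ *at level $\beta$* if there are $k$ and $w\in\Phi(y_k)$ such that $f(w,y_n)>\beta$ for infinitely many $n$. The ladders are *confined* if, for every $\beta<v^*$, one such $\Phi$ catches all of them at level $\beta$. Confinement of the uniform ladders is defined in the same way.

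For countable $X$ one can take $\Phi\equiv X$. Confinement then says that $v^*\le\sup_x\limsup_nf(x,y_n)$ along every ladder.

A space is *meta-Lindelöf* if every open cover has a point-countable open refinement. Compact, Lindelöf and metrizable spaces all have this property.

**Proposition 2.4.** *(a) If for every $\beta<v^*$ there is a finite $A\subseteq X$ with $Y_\beta(A)=\emptyset$, then the ladders are confined.*

*(b) Let $Y$ be meta-Lindelöf and let each $f(x,\cdot)$ be lower semicontinuous. If $(y_n)$ has a cluster point for every ladder $(x_n,y_n)$, then the ladders are confined. The same holds for uniform ladders.*

*Proof.* For (a), take $\Phi\equiv A$.

For (b), let $\beta<v^*$. The open sets $\{f(x,\cdot)>\beta\}$ cover $Y$. Take a point-countable open refinement $\mathcal U$, and for each $U\in\mathcal U$ choose $x_U$ with $f(x_U,\cdot)>\beta$ on $U$. Put $\Phi(y)=\{x_U\mid y\in U\in\mathcal U\}$. If $U$ contains a cluster point of $(y_n)$, then $y_n\in U$ for infinitely many $n$, and $w=x_U$ satisfies Definition 5. ∎

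The hypothesis of (a) holds if the sets $Y_\beta(x)$, $\beta<v^*$, are closed and compact, since $Y_\beta(X)=\emptyset$. It also follows from Bachir's condition [1] that $v^*\le\sup_x\limsup_if(x,y_i)$ for every net $(y_i)$. Indeed, a net of points $y_A\in Y_\beta(A)$, indexed by the finite sets $A$, would violate that condition. Example 1 shows that confinement is strictly weaker than either.

In the next two examples we use a simple observation. If $f\ge0$ and any two functions $f(x_1,\cdot)$, $f(x_2,\cdot)$ have a common zero in $Z$, then both properties of Definition 2 hold on $Z$ for every $\alpha$.

**Example 1.** Let $X=Y=\mathbf N$, with $f(x,y)=1$ if $x=y$ and $f(x,y)=0$ otherwise. Then $v_*=0$ and $v^*=1$. For finite $A$, every nonempty $Y_\alpha(A)$ is cofinite, so both properties of Definition 2 hold on it.

In any ladder the $x_m$ are distinct, and $f(x_m,y_2)>f(x_1,y_2)$ for all $m\ge2$. Here each $f(\cdot,y)$ takes its minimum at all but finitely many points, so there are no ladders.

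**Example 2.** Let $X=Y$ be the set of finite sequences of positive integers. Put $f(x,y)=1$ if $x$ extends $y$ (equality allowed), and $f(x,y)=0$ otherwise. A section containing $y$ contains every extension of $y$. Hence both properties of Definition 2 hold on all nonempty sections.

Here $v^*=1$. For incomparable $y,y'$, however, $v(\{y,y'\})=0$ and $\sup_x\frac12[f(x,y)+f(x,y')]=\frac12$. Thus these properties imply neither infsup-convexity in $y$ nor the inequality $v(F)\ge v^*$ for finite $F\subseteq Y$, on which the usual double limit argument rests.

## 3. THE MINIMAX THEOREMS

**Theorem 3.1.** *Let $X,Y$ be nonempty sets and $f:X\times Y\to\mathbf R$. The following are equivalent.*

*(a) The equality (1) holds.*

*(b) The set $Y_\alpha(A)$ is $\alpha$-reducible for all $\alpha<v^*$ and $A\subseteq X$, and the ladders are confined.*

*(c) Every $\alpha$-section is $\alpha$-reducible for all $\alpha<v^*$, and the uniform ladders are confined.*

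The necessity of (b) and (c) is immediate, and the content of the theorem is their sufficiency. The compact case follows at once.

**Corollary 1** (Stefanescu [12, Theorem 3.1]). *Let $Y$ be a topological space and let each $f(x,\cdot)$ be lower semicontinuous. For every $\alpha<v^*$, assume that the sets $Y_\alpha(x)$ are compact, and that $f$ is weakly concavelike and weakly $\alpha$-affine-connected on every nonempty $Y_\alpha(A)$ with $A$ finite. Then (1) holds.*

*Proof.* Propositions 2.1, 2.2 and 2.4(a) give condition (b). ∎

**Example 3.** Let $X=Y=\mathbf N\cup\{0\}$ and

$$f(x,y)=\begin{cases}1&\text{if }xy=0,\\2&\text{if }x=y\ge1,\\0&\text{otherwise.}\end{cases}$$

Then $v^*=1$, and there are no ladders, for the same reason as in Example 1. Both properties of Definition 2 hold on every nonempty $Z$ for every $\alpha<1$, as we now check.

Inequality (2) is trivial for singletons. Any other $Z$ contains $0$ or two distinct positive integers, so the right side of (2) is at most $1\le v(Z)$. Affine-connectedness is trivial unless $0<\alpha<1$ and $x_1,x_2$ are distinct and positive. In that case (3) forces $Z\subseteq\{0,x_1,x_2\}$, and $W_t$ cannot contain both $x_1$ and $x_2$.

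So condition (b) is satisfied. Corollary 1 does not apply for any topology on $Y$, since the sets $Y_{1/2}(x)=\mathbf N\setminus\{x\}$, $x\ge1$, have the finite intersection property and empty intersection. Nor is $f$ $t$-convexlike in $y$ for any $t\in(0,1)$, since no $f(\cdot,y)$ lies below $tf(\cdot,1)+(1-t)f(\cdot,2)$.

The second theorem asks for cluster points only along ladders.

**Theorem 3.2.** *Let $Y$ be meta-Lindelöf and let each $f(x,\cdot)$ be lower semicontinuous. Then (1) holds in each of the following cases.*

*(a) For every $\alpha<v^*$, $f$ is weakly concavelike and weakly $\alpha$-affine-connected on every nonempty $Y_\alpha(A)$, $A\subseteq X$, and $(y_n)$ has a cluster point for every ladder $(x_n,y_n)$.*

*(b) For every $\alpha<v^*$, these two properties hold on every nonempty $\alpha$-section, and $(y_n)$ has a cluster point for every uniform ladder $(x_n,y_n)$.*

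There are no uniform ladders at all if

$$\liminf_n\liminf_mf(x_m,y_n)\le\limsup_m\limsup_nf(x_m,y_n)\tag{4}$$

for all sequences $(x_m)$ in $X$ and $(y_n)$ in $Y$. Theorem 3.1(c) and the propositions of Section 2 therefore give the next two results.

**Corollary 2.** *Let $X,Y$ be arbitrary nonempty sets. Assume (4), and assume that for every $\alpha<v^*$ the payoff is weakly concavelike and weakly $\alpha$-affine-connected on every nonempty $\alpha$-section. Then (1) holds.*

**Corollary 3.** *Under the hypotheses of Proposition 2.3, the equality (1) holds if (4) holds. It also holds if $Y$ is meta-Lindelöf and $(y_n)$ has a cluster point for every uniform ladder.*

In a compact Hausdorff space, a directed intersection of closed connected sets is connected. For such spaces Corollary 3 thus recovers Terkelsen's theorem [16, Theorem 3].

Example 1 shows that Theorem 3.1(b) cannot be restricted to finite sets $A$. The next two examples concern the other hypotheses.

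**Example 4.** Let $X=Y=\omega_1$ with the order topology. Put $f(x,y)=1$ if $x\ge y$ and $f(x,y)=0$ otherwise. The functions $f(x,\cdot)$ are continuous and pairwise comparable, so both properties of Definition 2 hold on every nonempty set. Every sequence in $Y$ has a cluster point, yet $v_*=0$ and $v^*=1$. Hence confinement cannot be omitted from Theorem 3.1, and the meta-Lindelöf property cannot be omitted from Theorem 3.2.

**Example 5.** The first half of condition (b) in Theorem 3.1 and the second half of condition (c) do not together imply (1).

Let $X=Y$ be the tree of finite sequences in $(0,1)\times\mathbf N$, and let $|y|$ denote length. Give weight $\gamma$ to the edge from $y$ to its child $y^\frown(\gamma,n)$. Let $s(x,y)$ be the least weight on the path from $x$ to $y$, with $s(x,x)=1$. Put

$$f(x,y)=\begin{cases}s(x,y)+2^{-|y|}&\text{if }x\text{ extends }y\text{ (equality allowed)},\\ s(x,y)&\text{otherwise.}\end{cases}$$

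Then $v_*=0$ and $v^*=1$. Reducibility is trivial for $\alpha\le0$. Let $0<\alpha<1$, $y\in Y_\alpha(A)$ and $d_n=y^\frown(\alpha,n)$. If $x$ does not extend $d_n$, then $f(x,d_n)\le\alpha$. If $x\in A$ extends $d_n$, then $f(x,y)\le\alpha$ forces $s(x,y)=s(x,d_n)$, so $f(x,d_n)<f(x,y)\le\alpha$. Thus every $d_n$ lies in $Y_\alpha(A)$. Given $x_1,x_2$, some $d_n$ is extended by neither, so (3) fails. Hence $Y_\alpha(A)$ is $\alpha$-reducible.

Suppose that $(x_n,y_n)$ is a uniform ladder with constants $a<b$. Its points $y_n$ are distinct. There is $C\in\mathbf N$ such that, for each $x$, at most $C$ points $y$ satisfy $f(x,y)-s(x,y)\ge b-a$. Take $k=2C+1$ and $m=k+C+1$. We can then find $j\le k<n\le m$ such that $s(x_k,y_j)$, $s(x_m,y_j)$ and $s(x_m,y_n)$ all exceed $a$. Joining these three paths gives $f(x_k,y_n)\ge s(x_k,y_n)>a$, a contradiction. So there are no uniform ladders.

The third theorem allows an error in the two-point condition. For $\varepsilon\ge0$, let $\ell(\varepsilon)$ be the supremum of the lengths of finite sequences $(x_n,y_n)$ such that, for some $a\in\mathbf R$,

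$$f(x_m,y_n)\le a\quad(m<n),\qquad f(x_m,y_n)>a+\varepsilon\quad(m\ge n).\tag{5}$$

**Theorem 3.3.** *Let $\delta\ge0$, and assume that*

$$\inf_{y\in Z}\max\{f(x_1,y),f(x_2,y)\}\le v(Z)+\delta\tag{6}$$

*for every nonempty section $Z$ and all $x_1,x_2\in X$. Let $\varepsilon,\eta\ge0$ be such that $\ell(\varepsilon)$ and $\ell(\eta)$ are finite, and put $L=\lceil\log_2(\ell(\eta)+1)\rceil$. Then*

$$v^*\le v_*+\varepsilon+\ell(\varepsilon)\bigl(\eta+(2L+1)\delta\bigr).\tag{7}$$

By the proof of Proposition 2.1, condition (6) holds if, on every nonempty section, $f$ is weakly $\alpha$-affine-connected for all real $\alpha$ and satisfies (2) up to an error $\delta$.

**Corollary 4.** *Let $X,Y$ be nonempty subsets of the unit ball of a real Hilbert space, and let $f(x,y)=\langle x,y\rangle$. If (6) holds on all nonempty sections with $0<\delta<1$, then $v^*-v_*\le C/\ln(1/\delta)$, where $C$ is an absolute constant.*

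**Example 6.** Let $k\in\mathbf N$, $Y=\{1,\dots,2^k\}$, and let $X$ consist of the nonempty subsets of $Y$. Put $f(J,y)=1-k^{-1}\log_2|J|$ if $y\in J$, and $f(J,y)=0$ otherwise. Then $0\le f\le1$, $v_*=0$ and $v^*=1$.

Suppose that the left side of (6), for a pair $J_1,J_2$, equals $c>0$. The union of those $J_i$ with $1-k^{-1}\log_2|J_i|\ge c$ contains $Z$ and has payoff at least $c-1/k$ there. Thus (6) holds with $\delta=1/k$, and a small $\delta$ alone does not force a small gap. We do not know the optimal dependence on $\ell$ in (7).

Section 5 contains the proofs of the three theorems and of Corollary 4.

## 4. THREE THEOREMS OF THE ALTERNATIVE

The first alternative is the induction of [12, Section 5], in a form that needs no compactness.

**Theorem 4.1.** *Let $I$ be an interval and $(Z_\gamma)_{\gamma\in I}$ a nondecreasing family of subsets of $Y$. Assume that $Z_\gamma\cap Y_\gamma(A)$ is $\gamma$-reducible for every $\gamma\in I$ and every finite $A\subseteq X$. If $\alpha<\gamma$ lie in $I$, then either $v(Z_\alpha)\ge\alpha$, or $Z_\gamma\cap Y_\gamma(A)\ne\emptyset$ for every finite $A$.*

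*Proof.* Suppose that $Z_\gamma\cap Y_\gamma(A)=\emptyset$. We prove $v(Z_\alpha)\ge\alpha$ by induction on $|A|$, for all $\gamma>\alpha$ in $I$ at once. The case $|A|\le1$ is clear.

Otherwise write $A=\{x_1,x_2\}\cup B$ with $|B|=|A|-2$, and choose $\alpha<\gamma''<\gamma'<\gamma$. On $S=Z_{\gamma'}\cap Y_{\gamma'}(B)$ we have $\max_if(x_i,\cdot)>\gamma$. Reducibility gives $v(S)\ge\gamma'$, so some $x_0$ satisfies $f(x_0,\cdot)>\gamma''$ on $S$. Then $Z_{\gamma''}\cap Y_{\gamma''}(B\cup\{x_0\})=\emptyset$, and the induction hypothesis applies. ∎

Given $\Phi$ as in Definition 5, we write each $\Phi(y)$ as the union of finite sets $\Phi_1(y)\subseteq\Phi_2(y)\subseteq\cdots$.

**Theorem 4.2.** *Let $b<c$ and $b\le\beta$, and let $\Phi$ be as in Definition 5. Assume that $Z\subseteq Y$ meets $Y_b(A)$ for every finite $A\subseteq X$. Then either $v(F)\le c$ for some nonempty finite $F\subseteq Z$, or there is a uniform ladder that $\Phi$ does not catch at level $\beta$.*

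*Proof.* If the first alternative fails, choose recursively

$$y_n\in Z\cap Y_b\Bigl(\{x_1,\dots,x_{n-1}\}\cup\bigcup_{j<n}\Phi_n(y_j)\Bigr),$$

and then $x_n$ with $f(x_n,y_j)>c$ for all $j\le n$. This is a uniform ladder. If $w\in\Phi(y_k)$, then $f(w,y_n)\le b\le\beta$ for all large $n$. ∎

The last alternative replaces whole classes of strategies by single strategies.

**Theorem 4.3.** *Let $Z$ be a section, $\gamma,c\in\mathbf R$, and $V_1,\dots,V_p\subseteq X$. Assume that $Z\cap Y_\gamma(V_1\cup\dots\cup V_p)=\emptyset$. Then at least one of the following holds.*

*(a) There are an index $i$ and a section $S\subseteq Z$ with $S\cap Y_\gamma(V_i)=\emptyset$ and $v(S)\le c$.*

*(b) There are $x_1,\dots,x_p\in X$ with $Z\cap Y_c(\{x_1,\dots,x_p\})=\emptyset$.*

*Proof.* Suppose that (a) fails. We choose the $x_i$ successively, so that each section

$$S_i=Z\cap Y_c(\{x_1,\dots,x_{i-1}\})\cap Y_\gamma(V_{i+1}\cup\dots\cup V_p)$$

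misses $Y_\gamma(V_i)$. For $i=1$ this is the hypothesis. If it holds for $i$, then $v(S_i)>c$, so some $x_i$ satisfies $S_i\cap Y_c(x_i)=\emptyset$. For $i<p$ this says that $S_{i+1}$ misses $Y_\gamma(V_{i+1})$. For $i=p$ it is (b). ∎

## 5. PROOFS OF THE MINIMAX THEOREMS

*Proof of Theorem 3.1.* Assume (a). Then $v(Z)\ge v_*=v^*$ for every $Z\subseteq Y$, which gives reducibility. For $\beta<v^*$, choose $x$ with $f(x,\cdot)>\beta$ on $Y$ and take $\Phi\equiv\{x\}$. This proves (b) and (c).

Now assume (b) or (c), and suppose that $v_*<v^*$. In case (b), put $\eta=0$ and choose $v_*<\alpha<\beta<v^*$. In case (c), choose real numbers $\alpha,\beta,\eta$ with

$$v_*<\alpha<\beta<\alpha+\eta,\qquad\beta+\eta<v^*.$$

Let $\Phi$ be given by confinement at level $\beta$. In both cases $\Phi$ catches every uniform ladder.

For $A,B\subseteq X$, the set $Y_{\gamma+\eta}(B)\cap Y_\gamma(A)$ is a $\gamma$-section, and it equals $Y_\gamma(A\cup B)$ when $\eta=0$. So in both cases Theorem 4.1 applies, for every $B\subseteq X$, to the family $Z_\gamma=Y_{\gamma+\eta}(B)$, $\gamma\in[\alpha,\beta]$.

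Fix a sequence $\alpha=a_0<a_1<a_2<\dots<\beta$.

*Step 1.* We construct nonempty finite sets $F_n\subseteq Y$ and points $x_n\in X$, $n\ge1$. With them we associate $B_0=\emptyset$ and

$$B_n=\Bigl\{x\in X\Bigm|\max_{y\in F_n}f(x,y)\le a_n+\eta\Bigr\},$$

$$A_n=\{x_1,\dots,x_{n-1}\}\cup\bigcup\{\Phi_n(y)\mid y\in F_1\cup\dots\cup F_{n-1}\}.$$

The requirements are

$$v(Y_{a_n+\eta}(B_n))<a_n\qquad(n\ge0),\tag{8}$$

$$F_n\subseteq Y_{a_n}(A_n),\qquad B_{n-1}\subseteq B_n,\qquad x_n\notin B_n\qquad(n\ge1).\tag{9}$$

For $n=0$, (8) says that $v_*<\alpha$. Suppose that the construction has reached stage $n-1$, and choose $a_{n-1}<b<c<a_n$. The set $A_n$ is finite. By (8) at stage $n-1$ and Theorem 4.1, the set

$$Z=Y_{b+\eta}(B_{n-1})\cap Y_b(A_n)$$

meets $Y_b(A)$ for every finite $A$. Since $\Phi$ catches every uniform ladder, Theorem 4.2 provides a nonempty finite $F_n\subseteq Z$ with $v(F_n)\le c$.

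The inclusion $F_n\subseteq Z$ gives the first two assertions of (9). The inclusion $F_n\subseteq Y_{a_n+\eta}(B_n)$ gives (8). Finally, $B_n\ne X$ because $a_n+\eta<v^*$, so we can choose $x_n\notin B_n$.

*Step 2.* We extract a ladder. By (9), $x_m\notin B_n$ whenever $m\ge n$. Hence

$$\max_{y\in F_n}f(x_m,y)\le a_n\quad(m<n),\qquad\max_{y\in F_n}f(x_m,y)>a_n+\eta\quad(m\ge n).$$

Put $M_0=\mathbf N$ and $n_1=1$. Suppose that an infinite set $M_{k-1}$ and an index $n_k$ are given. Since $F_{n_k}$ is finite, there are $y_k\in F_{n_k}$ and an infinite set $M_k\subseteq M_{k-1}\cap[n_k,\infty)$ such that $f(x_m,y_k)>a_{n_k}+\eta$ for all $m\in M_k$. Put $m_k=\min M_k$ and $n_{k+1}=m_k+1$.

We have $m_i<n_k$ for $i<k$, and $m_i\in M_k$ for $i\ge k$. Therefore

$$f(x_{m_i},y_k)\le a_{n_k}\quad(i<k),\qquad f(x_{m_i},y_k)>a_{n_k}+\eta\quad(i\ge k).$$

So $(x_{m_k},y_k)$ is a ladder. In case (c) it is uniform, with constants $\beta<\alpha+\eta$.

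If $w\in\Phi(y_k)$, then $w\in A_n$ for all large $n$. By (9), $f(w,y_j)\le a_{n_j}<\beta$ for all large $j$. Thus $\Phi$ does not catch this ladder at level $\beta$, a contradiction. ∎

*Proof of Theorem 3.2.* By Propositions 2.1 and 2.4(b), the two cases imply conditions (b) and (c) of Theorem 3.1, respectively. ∎

*Proof of Theorem 3.3.* We first note that, for every section $Z$ and integer $j\ge0$,

$$Z\cap Y_\gamma(A)=\emptyset\ \text{ and }\ |A|\le2^j\quad\Longrightarrow\quad v(Z)\ge\gamma-j\delta.\tag{10}$$

This is clear if $|A|\le1$. Otherwise split $A$ into at most $2^{j-1}$ sets of one or two elements, and apply Theorem 4.3 with $c<\gamma-\delta$. Alternative (a) is excluded by (6). Alternative (b) and induction on $j$ give $v(Z)\ge c-(j-1)\delta$, and (10) follows.

Fix $\beta<v^*$ and put $c_k=\beta-\varepsilon-k(\eta+(2L+1)\delta)$. We prove the following by induction on $k\ge0$.

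*Claim.* Let $Z$ be a section and $V\subseteq X$, with $Z\cap Y_\beta(V)=\emptyset$. If no sequence of length $k+1$ in $V\times Z$ satisfies (5) with $a=\beta-\varepsilon$, then $v(Z)\ge c_k$.

For $k=0$ the hypotheses force $Z=\emptyset$. Let $k\ge1$. For $y\in Z$, put $V(y)=\{x\in V\mid f(x,y)>\beta\}$. This set is nonempty.

*Step 1.* Let $y\in Z$, and let $S\subseteq Z$ be a section that misses $Y_\beta(V(y))$. We show that $v(S)\ge c_{k-1}-\delta$.

Choose $u\in V(y)$ and put $S'=S\cap Y_{\beta-\varepsilon}(u)$. If a sequence of length $k$ in $V(y)\times S'$ satisfied (5) with $a=\beta-\varepsilon$, then placing $(u,y)$ in front of it would give a forbidden sequence of length $k+1$. So $v(S')\ge c_{k-1}$ by induction.

For each $c<c_{k-1}$ there is thus an $x$ with $f(x,\cdot)>c$ on $S'$. Since $c<\beta-\varepsilon$, we have $S\cap Y_c(\{u,x\})=\emptyset$. By (10), $v(S)\ge c-\delta$, and the assertion follows.

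*Step 2.* Put $b=c_{k-1}-(L+1)\delta$. We show that $v(F)\ge b$ for every $F\subseteq Z$ with $1\le|F|\le2^L$.

Let $V'=\bigcup_{y\in F}V(y)$. The section $H=Z\cap Y_\beta(V\setminus V')$ contains $F$ and misses $Y_\beta(V')$. Apply Theorem 4.3 to $H$ and the classes $V(y)$, $y\in F$, with $\gamma=\beta$ and any $c<c_{k-1}-\delta$. Step 1 excludes alternative (a). Alternative (b) and (10) give $v(F)\ge v(H)\ge c-L\delta$. Hence $v(F)\ge b$.

*Step 3.* Let $a<b-\eta$. Suppose that $Z$ meets $Y_a(A)$ whenever $|A|\le\ell(\eta)$. For $n\le\ell(\eta)+1\le2^L$, choose $y_n\in Z\cap Y_a(\{x_1,\dots,x_{n-1}\})$, and then use Step 2 to choose $x_n$ with $f(x_n,y_j)>a+\eta$ for all $j\le n$. This contradicts the definition of $\ell(\eta)$.

Hence $Z\cap Y_a(A)=\emptyset$ for some $A$ with $|A|\le2^L$, and (10) gives $v(Z)\ge a-L\delta$. Letting $a\uparrow b-\eta$, we obtain $v(Z)\ge c_k$. The claim is proved.

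Apply the claim with $Z=Y$, $V=X$ and $k=\ell(\varepsilon)$. Letting $\beta\uparrow v^*$ gives (7). ∎

*Proof of Corollary 4.* We bound $\ell(\varepsilon)$, $\varepsilon>0$, by the classical Hilbert matrix argument; compare [9]. Let a sequence of length $N\ge2$ satisfy (5). Then $|a|\le1$.

The numbers $1/(j+\frac12)$, $j\in\mathbf Z$, are the Fourier coefficients of $i\pi e^{-i\theta/2}$ on $(0,2\pi)$. So the matrix $h_{mn}=1/(m-n+\frac12)$ has operator norm at most $\pi$. By (5), every term of the following double sum is nonnegative, and

$$2\pi N\ge\sum_{m,n\le N}h_{mn}\bigl(\langle x_m,y_n\rangle-a\bigr)\ge\varepsilon\sum_{j=1}^N\frac{N+1-j}{j}\ge\varepsilon N(\ln N-1).$$

Thus $\ell(\varepsilon)\le e^{1+2\pi/\varepsilon}$.

In (7) take $\varepsilon=8\pi/\ln(1/\delta)$ and $\eta=\delta^{1/2}$. Then $\ell(\varepsilon)\le e\delta^{-1/4}$ and $L=O(\delta^{-1/2})$, so $v^*-v_*\le\varepsilon+O(\delta^{1/4})$ with absolute constants. Since $\delta^{1/4}\le4/\ln(1/\delta)$, the result follows. ∎
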